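# Model Collapse Despite Data Accumulation: The Exact Law for Heterogeneous Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Does keeping all past data protect models that train on each other's outputs? For a single well-specified linear family it does: however many synthetic generations join the real data, the error grows by a factor of at most $\pi^2/6$. We show that this guarantee is not *model-agnostic*. Suppose $K$ agents with different well-specified families train on a common growing pool, and each labels its own inputs. Their worst-case squared error after $t$ generations is of order $t^{\sqrt K-1}$.

Our tool is the description of knowledge distillation by projections, due to Afonin and Karimireddy. It yields the worst-case error exactly, at every generation. It also shows that fresh real data guarantees consistency exactly when its share exceeds $(\sqrt K-1)/(\sqrt K+1)$, and that a simple reweighting restores the factor $\pi^2/6$. The same law governs maximum likelihood. There, $K$ one-parameter logistic models started from $n$ fair coin flips become nearly deterministic after about $n^{1/(\sqrt K-1)}$ generations.

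## 1 Introduction

> "As if someone were to buy several copies of the morning paper to assure himself that what it said was true." – *Philosophical Investigations*, Ludwig Wittgenstein.

The outputs of deployed models end up in the training data of later ones. If each generation replaces the previous data, errors compound, which is called *model collapse* (Shumailov et al., 2024). The main theoretical reassurance is that data is in practice *accumulated*. Gerstgrasser et al. (2024) proved that accumulation inflates the error of linear regression by at most $\pi^2/6$. Dey and Donoho (2024) found the same constant in exponential families, and Barzilai and Shamir (2025) proved finite-sample guarantees for smooth maximum likelihood.

These theorems refit one model family forever. A public corpus, however, is written by many models, with different architectures and different users. This leaves the following problem open:

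> *Does accumulation prevent collapse when the models sharing the data come from different families? If not, how fast can the error grow?*

**A tempting argument.** Suppose that every family contains the truth and that all agents train on the same pool. Each fit is then unbiased, and is at least as close to the truth as the pooled labels are. One might conclude that the pool cannot deteriorate. The gap in this argument is that a model is *fitted* on everyone's inputs but *publishes* only on its own.

Afonin and Karimireddy (2022) met this combination of model and data heterogeneity in federated learning. Their key idea is that training on another model's predictions is a projection, determined by the learner's kernel and inputs. Repeated distillation then becomes a product or an average of projections. We apply this idea to the errors in an accumulating corpus.

**Our contributions.**

- We find the exact worst-case error under accumulation (Proposition 3). It is of order $t^{\Lambda-1}$, where $\Lambda\in[1,\sqrt K]$ measures how the agents' inputs differ. It is bounded if and only if all agents have the same input distribution.
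- We find the sharp share of fresh real data needed for consistency, and a repair that does not need to know which labels are synthetic (Propositions 4 and 5).
- We show that the exponent persists for convex regularized learners and for freshly sampled inputs (Propositions 6 and 7).
- We extend the law to maximum likelihood, and determine the time at which an explicit system of logistic models collapses completely (Propositions 8 and 9).

## 2 Related work

**Collapse of one model.** Shumailov et al. (2024) and Alemohammad et al. (2024) documented collapse under recursive training. Dohmatob et al. (2024) showed that regression error grows linearly when data is replaced. Bertrand et al. (2024) proved local stability when enough real data is mixed in. Taori and Hashimoto (2023) bounded bias amplification under a calibration condition.

**Accumulation.** The closest results are the three accumulation theorems cited above. Our setup for $K=1$ is the fixed-design form of that of Gerstgrasser et al. Barzilai and Shamir also construct collapsing examples, using families that violate their smoothness assumptions. Our examples are ordinary linear and logistic regressions, each of which is safe when used alone.

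**Several models.** Vu et al. (2025) ask what happens when several models train on each other's outputs, and analyze linear models with a common feature space. Gao and Li (2025) study a coupled text model and image model. We know of no earlier worst-case rate for accumulation across different well-specified families, although our coverage of the most recent work on collapse may be incomplete.

**Distillation and projections.** Mobahi et al. (2020) analyzed kernel self-distillation. Afonin and Karimireddy (2022) extended this to agents with different kernels and data, and related their parallel scheme, which keeps a running average of labels, to averaged projections. Fang et al. (2026) study distillation among heterogeneous peers in gossip networks. Instability from fitting under one distribution and predicting under another is familiar from off-policy reinforcement learning (Tsitsiklis and Van Roy, 1997). Our repair is the analogue of on-policy weighting there, and a form of importance weighting (Shimodaira, 2000).

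## 3 Framework and setup

**Notation.** The inputs form a finite set $\mathcal X$; Section 5.3 removes this restriction. Agent $k\in[K]$ holds $n_k(x)$ copies of input $x$, and $n_k\ge1$ copies in total. Put $n(x)=\sum_k n_k(x)>0$ and $n=\sum_k n_k$, and define

$$p(x)=\frac{n(x)}{n},\qquad g_k(x)=\frac{n_k(x)}{n(x)},\qquad \langle f,h\rangle=\sum_x p(x)f(x)h(x).$$

Norms, adjoints and projections refer to this inner product. We call $g_k(x)$ the *share* of agent $k$ at $x$, and write $G_k$ for multiplication by $g_k$. Thus $G_k\succeq0$ and $\sum_kG_k=I$.

The true regression function is $f^\star$. Every label carries independent noise of mean zero and variance $\sigma^2>0$. A *family* is an affine space of functions that has dimension at most $d$ and contains $f^\star$. Linear regression on $d$ well-specified features is the main example.

**One agent (warmup).** Start from $n$ real labels. In each round, fit a $d$-dimensional family to all labels so far, and append $n$ noisy predictions. The $t$-th fit has expected squared error

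$$\frac{\sigma^2d}{n}\sum_{s=1}^t\frac1{s^2}\ \le\ \frac{\pi^2}{6}\cdot\frac{\sigma^2d}{n}.\tag{1}$$

**Several agents (our setting).** In round $t$, agent $k$ uses a family $\mathcal F_t^k$ that is chosen in advance. Differences between the families are *model heterogeneity*. Non-constant shares are *data heterogeneity*.

## 4 Accumulated distillation

**Algorithm.** The pool starts with a real label for each of the $n$ input copies. In round $t=1,2,\dots$:

a. Each agent $k$ fits $h_t^k\in\mathcal F_t^k$ by least squares on the whole pool.

b. Each agent labels its own inputs with $h_t^k$ plus fresh noise.

c. These $n$ examples join the pool. Nothing is deleted.

We study the risk $R_t^k=\mathbb E\|h_t^k-f^\star\|^2$. All proofs are in the appendices.

### 4.1 Theoretical analysis

Let $e_t(x)$ be the mean pooled label at $x$ at the start of round $t$, minus $f^\star(x)$. Let $\xi_t(x)$ be the mean noise at $x$ in the $t$-th batch. Let $P_t^k$ be the orthogonal projection onto the linear space $\mathcal F_t^k-f^\star$.

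**Proposition 1.** *We have $h_t^k-f^\star=P_t^ke_t$, where $e_1=\xi_1$ and*

$$e_{t+1}=\frac{te_t+A_te_t+\xi_{t+1}}{t+1},\qquad A_t=\sum_{k=1}^K G_kP_t^k.\tag{2}$$

Suppose that all agents always use one family, with projection $P$. Then $A_t=P$, so $Pe_{t+1}=Pe_t+P\xi_{t+1}/(t+1)$. This gives (1) for any allocation of the inputs. Data heterogeneity alone is therefore harmless.

### 4.2 Amplification and connection to projections

With constant shares, $A_t$ is a convex combination of projections and cannot expand. In general its weights depend on the input. Their effect is captured by

$$\Lambda=\max_{\|f\|=1}\sum_{k=1}^K\|G_kf\|,\qquad \lambda=\frac{1+\Lambda}{2}.$$

**Proposition 2.**

1. *We have $1\le\Lambda\le\sqrt K$. Moreover, $\Lambda=1$ if and only if all agents have the same input distribution. If each agent has an input that no other agent holds, then $\Lambda=\sqrt K$.*
2. *Any orthogonal projections $P^1,\dots,P^K$ satisfy $\|\sum_kG_kP^k\|\le\lambda$.*
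3. *There are rank-one orthogonal projections $P^k$ and a unit vector $f$ such that $A=\sum_kG_kP^k$ satisfies $Af=A^*f=\lambda f$, and $\|P^kf\|^2\ge1/2$ for all $k$.*

**Remark.** Take two agents with one input each. Agent 1 has the single feature $(2,1)$, and agent 2 has $(1,2)$. If the pooled error is $(1,1)$, the fitted errors are $(6/5,3/5)$ and $(3/5,6/5)$. Both are smaller in norm than $(1,1)$. Yet each agent publishes only its own coordinate, so the new batch has error $(6/5,6/5)$. Replacing $2$ by any $a>1$ gives the factor $a(a+1)/(a^2+1)>1$. Arbitrarily similar families can thus amplify errors.

**Speed of collapse.** For $\mu>0$ define

$$v_t(\mu)=\left(\frac{\Gamma(t+\mu)}{\Gamma(t+1)}\right)^2\sum_{s=1}^t\left(\frac{\Gamma(s)}{\Gamma(s+\mu)}\right)^2.$$

Then $v_t(1)=\sum_{s\le t}s^{-2}$. For fixed $\mu$, Stirling's formula gives

$$v_t(\mu)\asymp\begin{cases}t^{2\mu-2},&\mu>1/2,\\ t^{-1}\log t,&\mu=1/2,\\ t^{-1},&\mu<1/2.\end{cases}\tag{3}$$

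Call the inputs *$d$-rich* if every share profile $(g_1(x),\dots,g_K(x))$ that occurs does so at $d$ or more distinct inputs. This is automatic for $d=1$. It also holds when the agents have disjoint sets of at least $d$ distinct inputs.

**Proposition 3 (main result).** *For all families, all agents $k$ and all $t\ge1$,*

$$R_t^k\le\frac{\sigma^2d}{n}\,v_t(\lambda).$$

*If the inputs are $d$-rich, then for each $t$ some choice of families attains equality. There are also families that never change between rounds and attain at least half of the bound, for all $k$ and $t$ simultaneously.*

Since $2\lambda-2=\Lambda-1$, the worst-case risk, in units of $\sigma^2d/n$, behaves as follows.

| | Same input distribution | Different input distributions |
|---|---|---|
| One family | tends to $\pi^2/6$ | tends to $\pi^2/6$ |
| Different families | tends to $\pi^2/6$ | grows like $t^{\Lambda-1}$ |

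The largest exponent is $\sqrt K-1$, so two agents already suffice for divergence. With five agents, accumulation can be worse than the linear growth of a single model that discards all its past data.

**Remark.** Proposition 2 of Afonin and Karimireddy (2022) states that alternating distillation always decays to zero. We do not use this statement, and it needs a restriction on the kernels. In their notation, take $L=\begin{pmatrix}1&2\\2&5\end{pmatrix}$ and $M=\begin{pmatrix}5&2\\2&1\end{pmatrix}$. Two rounds multiply the label by $4/(1+c)^2$, which exceeds one for ridge parameter $c<1$.

## 5 Additional variants

We first examine two remedies, and then relax the assumptions.

### 5.1 Fresh real data

Suppose that in every later batch, a fraction $\rho\in[0,1)$ of each agent's copies of each input receives a real label. We assume that the numbers $\rho n_k(x)$ are integers.

**Proposition 4.** *Proposition 3 holds with $(1-\rho)\lambda$ in place of $\lambda$. Consequently, the risk tends to zero for all families if and only if*

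$$\rho>\frac{\Lambda-1}{\Lambda+1}.$$

*Strictly below this threshold the risk can diverge. It is $O(1/t)$ for all families if and only if $\rho>\Lambda/(\Lambda+1)$.*

For one agent, any positive share gives consistency. The second threshold is then $1/2$, the transition familiar from Friedman's urn (Freedman, 1965) and from mean estimation with synthetic data (Amin et al., 2026). For nine agents with private inputs, consistency alone requires more than half of all new data to be real.

### 5.2 Fitting where one predicts

**Algorithm.** In step (a), agent $k$ gives weight $g_k(x)$ to every pooled example with input $x$.

These weights depend only on input frequencies. The agent does not need to know who produced a label, when it was produced, or which families the others use.

**Proposition 5.** *With these weights, for all families and all $k$ and $t$,*

$$\mathbb E\,\frac1{n_k}\sum_xn_k(x)\big(h_t^k(x)-f^\star(x)\big)^2\le\frac{\pi^2}{6}\cdot\frac{\sigma^2d}{n_k}.$$

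Each agent thus recovers the guarantee (1) that it would have in isolation. The bound concerns only its own inputs.

### 5.3 Other learners and fresh inputs

Suppose that agent $k$ minimizes the mean squared loss on the pool plus a lower semicontinuous convex penalty $\Omega_t^k:\mathbb R^{\mathcal X}\to[0,\infty]$. The penalty may depend on the past.

**Proposition 6.** *Assume that $\Omega_t^k(f^\star)\le\eta_t^2$ for a deterministic nonincreasing sequence $\eta_t\ge0$ with $\sum_t\eta_t/t<\infty$. Then $R_t^k=O(t^{\Lambda-1})$ as $t\to\infty$.*

This covers least squares over any closed convex sets containing $f^\star$. It also covers well-specified kernel ridge regression with a different kernel for each agent and polynomially decaying regularization.

Next let the input space be arbitrary, and let agent $k$ draw $n_k$ new independent inputs from a distribution $p_k$ for every batch. Put $p=\sum_k(n_k/n)p_k$ and $g_k=(n_k/n)\,dp_k/dp$. Define $\Lambda$ as before, with a supremum over the unit sphere of $L^2(p)$.

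**Proposition 7.** *Let agent $k$ use least squares over $f^\star+V^k$, where $V^k$ is a fixed finite-dimensional space of bounded functions. Then $\|h_t^k-f^\star\|^2=O(t^{\Lambda-1})$ almost surely. If the $p_k$ have disjoint supports, there are one-dimensional spaces $V^k$ for which $\max_k\|h_t^k-f^\star\|^2$ is of order $t^{\sqrt K-1}$ with positive probability.*

## 6 Generative models

### 6.1 Setup

We return to finite $\mathcal X$. Labels now lie in a finite set with at least two elements, and have a true conditional law $q^\star(y\mid x)>0$. Each agent fits a parametric family $\{q_\theta\}$ to the pool by maximum likelihood, and samples its new labels from the fit $q_t^k$. If no maximizer exists, it uses any conditional law.

Call a family with at most $d$ parameters *regular* if:

- $q^\star=q_{\theta^\star}$ for an interior parameter $\theta^\star$, near which $q_\theta$ is twice continuously differentiable;
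- the Fisher information at $\theta^\star$ is nonsingular;
- $q_\theta\to q^\star$ only if $\theta\to\theta^\star$.

Information and divergences are averaged over $p$. We let $n\to\infty$ with $p$, the shares and the families fixed.

### 6.2 Results and discussion

**Proposition 8.** *For regular families and fixed $t$, the variable $2n\,\mathrm{KL}(q^\star\|q_t^k)$ converges in distribution to a limit with mean at most $d\,v_t(\lambda)$. If the inputs are $d$-rich, exponential families attain equality.*

Thus $v_t(\lambda)$ takes the place of the universal constant of Dey and Donoho. Proposition 8 describes only small errors, so we now follow an example all the way to collapse.

Let $K\ge2$ and $\mathcal X=[K]$, and let agent $k$ hold $n/K$ copies of input $k$. Real labels are fair coin flips in $\{-1,1\}$. Agent $k$ always uses the logistic family

$$q_\theta(y\mid x)\propto\exp\big(\theta\,\varphi_k(x)\,y\big),\qquad \varphi_k(x)=1+\sqrt K\,\mathbf 1\{x=k\}.\tag{4}$$

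Every family contains the truth at $\theta=0$. If all pooled labels agree, we take $\theta=\pm\infty$.

**Proposition 9.** *Let $T_n=n^{1/(\sqrt K-1)}$ and fix $\varepsilon>0$. Each statement below holds with probability tending to one.*

1. *If $t_n/T_n\to0$, then every model of round $t_n$ gives each label a probability within $\varepsilon$ of $1/2$, at every input.*
2. *If $t_n/T_n\to\infty$, then there is one label to which every model of every round $t\ge t_n$ gives probability at least $1-\varepsilon$, at every input.*

The collapse is due entirely to the mixing of families. If all agents use the same feature $\varphi_k$, the score equation makes the pooled mean of $\varphi_k(x)y$ a martingale. Its variance is then $O(1/n)$, uniformly in $t$.

## 7 Conclusion

The guarantee that accumulation prevents collapse survives model heterogeneity alone and data heterogeneity alone, but fails when both are present. Viewing each refit as a projection gives the exact price: the factor $\pi^2/6$ becomes $v_t\big((1+\Lambda)/2\big)$, which can grow like $t^{\sqrt K-1}$.

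These are worst-case results for a stationary input distribution. We have run no experiments, and do not claim that deployed models are near the worst case. Estimating the leading eigenvalue of $\sum_kG_kP^k$ for real architectures and prompt distributions would show how near they are.

## A Dynamics and projections

**Proof of Proposition 1.** In round $t$ the pool has $t\,n(x)$ labels at $x$. The mean squared loss of $h$ is therefore $\|h-f^\star-e_t\|^2$ plus a term that does not depend on $h$. Hence $h_t^k-f^\star=P_t^ke_t$. Agent $k$ supplies a fraction $g_k(x)$ of the new labels at $x$, so the new batch has mean error $A_te_t+\xi_{t+1}$. Averaging it with the $t$ earlier batches gives (2). ∎

**Proof of Proposition 2.** *Part 1.* For a unit vector $f$, the identity $\sum_kG_k=I$ and the inequality $\sum_kg_k^2\le1$ give

$$1\le\sum_k\|G_kf\|\le\sqrt K\Big(\sum_k\|G_kf\|^2\Big)^{1/2}\le\sqrt K.$$

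The agents have the same input distribution exactly when every $g_k$ is constant, and then $\Lambda=1$. Conversely, if $\Lambda=1$, the triangle inequality for $\sum_kg_k=\mathbf 1$ is an equality. Each $g_k$ is then a multiple of $\mathbf 1$.

If each agent $k$ has a private input $x_k$, then $f=\sum_k\mathbf 1_{x_k}/\sqrt{Kp(x_k)}$ attains $\sqrt K$.

*Part 2.* For any vectors $r_k$ and any unit vector $f$, we have $\langle f,\sum_kG_kr_k\rangle\le\sum_k\|G_kf\|\,\|r_k\|$. Therefore

$$\Big\|\sum_kG_kr_k\Big\|\le\Lambda\max_k\|r_k\|.\tag{5}$$

For any vectors $e,u_1,\dots,u_K$, write $u_k=\frac12e+\frac12(2u_k-e)$. Then (5) gives

$$\Big\|\sum_kG_ku_k\Big\|\le\frac12\|e\|+\frac\Lambda2\max_k\|2u_k-e\|.\tag{6}$$

Take $u_k=P^ke$. The reflection $2P^k-I$ is an isometry, so the right side equals $\lambda\|e\|$.

*Part 3.* Let $f$ attain $\Lambda$. Put $r_k=G_kf/\|G_kf\|$, or $r_k=f$ if $G_kf=0$. Then $\langle f,\sum_kG_kr_k\rangle=\Lambda$. By (5) and the equality case of Cauchy–Schwarz, $\sum_kG_kr_k=\Lambda f$.

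Since $G_k\succeq0$, we have $\langle f,r_k\rangle\ge0$, so $f+r_k\ne0$. Let $P^k$ project onto its span. Both $f$ and $r_k$ are unit vectors, so

$$P^kf=\frac{f+r_k}{2},\qquad \|P^kf\|^2=\frac{1+\langle f,r_k\rangle}{2}\ge\frac12.$$

Hence $Af=(f+\Lambda f)/2=\lambda f$. Finally, $\langle A^*f,f\rangle=\lambda$ and $\|A^*f\|\le\lambda$ force $A^*f=\lambda f$. ∎

## B The exact worst case

Define

$$\gamma_t(\mu)=\prod_{r=1}^{t-1}\frac{r+\mu}{r+1}=\frac{\Gamma(t+\mu)}{\Gamma(1+\mu)\Gamma(t+1)}.$$

Then $v_t(\mu)=\sum_{s\le t}s^{-2}\gamma_t(\mu)^2/\gamma_s(\mu)^2$. Equivalently, $v_1=1$ and $(t+1)^2v_{t+1}=(t+\mu)^2v_t+1$. We abbreviate $\gamma_t=\gamma_t(\lambda)$, so that $\gamma_t\ge1$ and $\gamma_t^2\asymp t^{\Lambda-1}$.

The $\xi_s$ are independent and centered. They are also isotropic, because

$$\mathbb E\langle\xi_s,h\rangle^2=\sum_xp(x)^2h(x)^2\frac{\sigma^2}{n(x)}=\frac{\sigma^2}{n}\|h\|^2.$$

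Solving (2) gives $e_t=\sum_{s\le t}\Phi_{t,s}\xi_s/s$, where $\Phi_{t,t}=I$ and

$$\Phi_{t,s}=\frac{(t-1)I+A_{t-1}}{t}\cdots\frac{sI+A_s}{s+1}.$$

If $\|A_r\|\le\mu$ for all $r$, then $\|\Phi_{t,s}\|\le\gamma_t(\mu)/\gamma_s(\mu)$. Writing $\|\cdot\|_F$ for the Frobenius norm, every fixed operator $B$ therefore satisfies

$$\mathbb E\|Be_t\|^2=\frac{\sigma^2}{n}\sum_{s\le t}\frac{\|B\Phi_{t,s}\|_F^2}{s^2}\le\frac{\sigma^2}{n}\|B\|_F^2\,v_t(\mu).\tag{7}$$

**Proof of Proposition 3.** The upper bound is (7) with $B=P_t^k$ and $\mu=\lambda$.

For the lower bounds, substitute $\nu=pf^2$ in the definition of $\Lambda$:

$$\Lambda=\max_\nu\sum_k\Big(\sum_x\nu(x)g_k(x)^2\Big)^{1/2}.\tag{8}$$

Here $\nu$ ranges over all probability vectors. So $\Lambda$ depends only on which share profiles occur.

By $d$-richness, we can split $\mathcal X$ into $d$ parts that each contain every profile. Apply Proposition 2(3) to the functions supported on each part, and take direct sums. This gives rank-$d$ projections $P^k$ and orthonormal vectors $f_1,\dots,f_d$ with $Af_i=\lambda f_i$ and $\|P^kf_i\|^2\ge1/2$.

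Let agent $k$ use $f^\star+\operatorname{range}P^k$ in every round. Then $\Phi_{t,s}f_i=(\gamma_t/\gamma_s)f_i$, so

$$\|P^k\Phi_{t,s}\|_F^2\ge\sum_i\|P^k\Phi_{t,s}f_i\|^2\ge\frac d2\cdot\frac{\gamma_t^2}{\gamma_s^2}.$$

The identity in (7) now gives half of the upper bound. To obtain equality at round $t$, use these families in the earlier rounds and $f^\star+\operatorname{span}(f_1,\dots,f_d)$ in round $t$. The same calculation then has $d$ in place of $d/2$. ∎

## C Variants

**Proof of Proposition 4.** Real labels contribute only noise, so (2) holds with $(1-\rho)A_t$ in place of $A_t$. The norm bound and the eigenvalue in Appendix B both become $(1-\rho)\lambda$. By (3), the two thresholds are $(1-\rho)\lambda<1$ and $(1-\rho)\lambda<1/2$, and the lower bound diverges when $(1-\rho)\lambda>1$. ∎

**Proof of Proposition 5.** The error $u=h_t^k-f^\star$ minimizes $\|G_k^{1/2}(u-e_t)\|$ over $\mathcal F_t^k-f^\star$. Let $Q_t^k$ be the orthogonal projection onto $G_k^{1/2}(\mathcal F_t^k-f^\star)$. Every minimizer satisfies $G_k^{1/2}u=Q_t^kG_k^{1/2}e_t$. Hence (2) holds with

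$$A_t=\sum_kG_k^{1/2}Q_t^kG_k^{1/2},\qquad 0\preceq A_t\preceq\sum_kG_k=I.$$

The quantity to be bounded is $(n/n_k)\,\mathbb E\|Q_t^kG_k^{1/2}e_t\|^2$. Apply (7) with $\mu=1$, using $\|Q_t^kG_k^{1/2}\|_F^2\le d$. ∎

**Proof of Proposition 6.** Put $u=h_t^k-f^\star$. By optimality, $2(e_t-u)$ is a subgradient of the penalty at $h_t^k$. Thus

$$-2\langle e_t-u,u\rangle\le\Omega_t^k(f^\star)-\Omega_t^k(h_t^k)\le\eta_t^2.$$

It follows that

$$\|2u-e_t\|^2=\|e_t\|^2-4\langle e_t-u,u\rangle\le\|e_t\|^2+2\eta_t^2.$$

Hence $\|u\|\le\|e_t\|+\eta_t$. By (6), the conditional mean of the new batch's error has norm at most $\lambda\|e_t\|+\Lambda\eta_t$.

Put $b_t=(\mathbb E\|e_t\|^2)^{1/2}/\gamma_t$ and $\kappa=\mathbb E\|\xi_t\|^2=\sigma^2|\mathcal X|/n$. The new noise is centered and independent of the past, so

$$b_{t+1}^2\le\Big(b_t+\frac{\Lambda\eta_t}{t+1}\Big)^2+\frac{\kappa}{(t+1)^2}.$$

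Induction gives $b_t\le\big(\kappa\sum_{s\le t}s^{-2}\big)^{1/2}+\Lambda\sum_{s<t}\eta_s/(s+1)$. This is bounded, so $R_t^k=O(\gamma_t^2)$. ∎

**Proof of Proposition 7.** We use the following theorem of Robbins and Siegmund (1971). Let $Z_t,\alpha_t,\beta_t$ be nonnegative adapted variables with $\mathbb E[Z_{t+1}\mid\text{past}]\le(1+\alpha_t)Z_t+\beta_t$. Then $Z_t$ has a finite limit almost surely on the event $\sum_t(\alpha_t+\beta_t)<\infty$.

Identify $\sum_kV^k\subset L^2(p)$ with a Euclidean space through a vector $\phi$ of bounded orthonormal functions. Let $P^k$ project onto $V^k$, and put $\bar G_k=\mathbb E_p[g_k\phi\phi^\top]$. These symmetric matrices sum to $I$. They are compressions of the $G_k$, so $\sum_k\|\bar G_kv\|\le\Lambda\|v\|$, and (5) and (6) hold for them.

Let $S_t$ and $b_t$ be the pool averages of $\phi(x)\phi(x)^\top$ and $\phi(x)(y-f^\star(x))$. The error $u_t^k\in V^k$ solves $P^kS_tu_t^k=P^kb_t$. Moreover,

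$$(t+1)b_{t+1}=tb_t+\sum_k\bar G_ku_t^k+\zeta_{t+1},$$

where $\zeta_{t+1}$ is conditionally centered, with conditional second moment at most $C(1+\sum_k\|u_t^k\|^2)$.

Call $t$ *good* if $\|S_t-I\|\le t^{-1/3}/2$. By Hoeffding's inequality and Borel–Cantelli, almost surely all but finitely many $t$ are good. For good $t$, the identity $\langle u_t^k,S_tu_t^k\rangle=\langle u_t^k,b_t\rangle$ gives $\|u_t^k\|\le2\|b_t\|$. Hence

$$\|u_t^k-P^kb_t\|=\|P^k(I-S_t)u_t^k\|\le t^{-1/3}\|b_t\|.$$

By (5) and (6), $\|\sum_k\bar G_ku_t^k\|\le(\lambda+\Lambda t^{-1/3})\|b_t\|$. So for good $t$, the variable $Z_t=\|b_t\|^2/\gamma_t^2$ satisfies

$$\mathbb E[Z_{t+1}\mid\text{past}]\le(1+Ct^{-4/3})Z_t+Ct^{-2}.$$

For the other $t$, take $\beta_t$ to be the conditional expectation itself, which is finite. The theorem shows that $Z_t$ is almost surely bounded, proving the upper bound.

For disjoint supports, use functions that are constant on each support. The process is then that of Section 4 with $K$ private inputs. With the projections of Proposition 2(3), the relation $A^*f=\lambda f$ gives

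$$\frac{\langle e_t,f\rangle}{\gamma_t}=\sum_{s\le t}\frac{\langle\xi_s,f\rangle}{s\gamma_s}.$$

This martingale converges almost surely and in $L^2$, and its limit has positive variance. Finally, (5) gives $\lambda|\langle e_t,f\rangle|=|\langle Ae_t,f\rangle|\le\Lambda\max_k\|u_t^k\|$. ∎

## D Maximum likelihood

**Proof of Proposition 8.** Work in the subspace of $L^2(p\otimes q^\star)$ of functions with conditional mean zero given $x$. The $G_k$ act on it by multiplication, and (8) shows that $\Lambda$ is unchanged. Let $\hat q_t$ be the empirical conditional law of the pool. Put $e_t=\hat q_t/q^\star-1$ and $u_t^k=q_t^k/q^\star-1$.

Any $\theta$ whose likelihood is at least that of $\theta^\star$ satisfies $\mathrm{KL}(\hat q_t\|q_\theta)\le\mathrm{KL}(\hat q_t\|q^\star)$. When $e_t$ is small, Pinsker's inequality and regularity place every such $\theta$ near $\theta^\star$. There the log-likelihood is strictly concave. The implicit function theorem, applied to the score equation, gives

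$$\hat\theta-\theta^\star=\mathcal I^{-1}\langle s,e_t\rangle+o(\|e_t\|),$$

where $s$ is the score vector and $\mathcal I$ is the Fisher information. Hence $u_t^k=P_t^ke_t+o(\|e_t\|)$, where $P_t^k$ projects onto the span of the scores.

The pool evolves by $(t+1)e_{t+1}=te_t+\sum_kG_ku_t^k+\xi_{t+1}$, where $\xi_{t+1}$ is the sampling error of the new batch. Given the past, it is an average of $n$ independent, centered, bounded vectors.

By induction on $t$, the sampling laws converge in probability to $q^\star$. The conditional covariance of $\sqrt n\,\xi_{t+1}$ therefore tends to the identity. By the Lindeberg theorem, its conditional characteristic function converges in probability to the standard Gaussian one. So any fixed number of the vectors $\sqrt n\,\xi_s$ converge jointly to independent standard Gaussians.

It follows that $\sqrt n\,e_t$ converges in distribution to the solution of (2) with this Gaussian noise. Also $2\,\mathrm{KL}(q^\star\|q_t^k)=\|u_t^k\|^2(1+o_P(1))$. Appendix B, with $\sigma^2/n$ replaced by $1$, gives the bound and the equality case. Any required subspace, with basis $s$, is the score space of the regular exponential family $q_\theta\propto q^\star\exp(\theta^\top s)$. ∎

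## E The time of collapse

**Proof of Proposition 9.** Here $C$ denotes constants that depend only on $K$. Put $a=1+\sqrt K=2\lambda$. Then $a+K-1=a\sqrt K$ and $a^2+K-1=2a\sqrt K$.

*Step 1: the recursion.* Let $e_t\in[-1,1]^K$ be the vector of mean pooled labels. Define

$$W=\frac{(a-1)I+\mathbf 1\mathbf 1^\top}{a+K-1},\qquad S(\theta)=\frac{a\tanh(a\theta)+(K-1)\tanh\theta}{a+K-1}.$$

The matrix $W$ is symmetric and stochastic. It has eigenvalue $1$ on constants and $1/a$ on their orthogonal complement. The score equation for (4) reads $S(\theta_t^k)=(We_t)_k$. With $\psi(s)=\tanh(aS^{-1}(s))$ applied to each coordinate,

$$(t+1)e_{t+1}=te_t+\psi(We_t)+\xi_{t+1},\qquad e_1=\xi_1.$$

The $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le K/n$ and $\mathbb E\langle\xi_t,\mathbf 1\rangle^2\le1/n$.

The function $\psi$ is odd, increasing and continuous on $[-1,1]$, and smooth in the interior. Since $\tanh(a\theta)>S(\theta)$ for $\theta>0$, we have $\psi(s)>s$ on $(0,1)$. Also

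$$\psi'(S(\theta))=\frac{a(a+K-1)}{a^2+(K-1)\cosh^2(a\theta)/\cosh^2\theta}\le\lambda,$$

with equality at $\theta=0$. Hence $|\psi(s)|\le\lambda|s|$ and $|\psi(s)-\lambda s|\le Cs^2$ on $[-1,1]$.

*Step 2: before collapse.* Since $\|\psi(We)\|\le\lambda\|e\|$, the recursion for $v_t$ gives

$$\mathbb E\|e_t\|^2\le\frac Kn v_t(\lambda)\le\frac{2K\gamma_t^2}{n}.\tag{9}$$

We have $\gamma_t^2\asymp t^{\sqrt K-1}$. If $t_n/T_n\to0$, then $e_{t_n}\to0$ in probability, and so does each $\theta_{t_n}^k$. This proves part 1.

*Step 3: leaving the truth.* Define a linear process with the same noise:

$$\ell_1=\xi_1,\qquad (t+1)\ell_{t+1}=t\ell_t+\lambda W\ell_t+\xi_{t+1}.$$

By the quadratic remainder bound and (9),

$$\mathbb E\|e_t-\ell_t\|\le\frac{C\gamma_t}{n}\sum_{s<t}\frac{\gamma_s}{s+1}\le\frac{C\gamma_t^2}{n}.\tag{10}$$

The last sum telescopes because $\gamma_{s+1}-\gamma_s=(\lambda-1)\gamma_s/(s+1)$.

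Split off the constant part of $\ell_t$:

$$\ell_t=\gamma_tM_t\mathbf 1+\ell_t^\perp,\qquad M_t=\sum_{s\le t}\frac{\langle\xi_s,\mathbf 1\rangle}{s\gamma_s}.$$

On the complement of the constants, $\lambda W$ acts as $1/2$. Thus $\mathbb E\|\ell_t^\perp\|^2\le(K/n)v_t(1/2)\le2K/n$.

Fix a small $\delta>0$, and let $\tau$ be the first $t$ with $\gamma_t\ge\delta\sqrt n$. This deterministic time tends to infinity. For large $n$, we have $\gamma_\tau\le\lambda\delta\sqrt n$ and $\tau\le CT_n$.

By Appendix D, for fixed $r$ the variables $\sqrt n\langle\xi_s,\mathbf 1\rangle$ with $s\le r$ converge to independent standard normals. The remaining terms satisfy $n\,\mathbb E(M_\tau-M_r)^2\le\sum_{s>r}s^{-2}$. So $\sqrt nM_\tau$ converges to a centered normal variable of variance $\sum_s(s\gamma_s)^{-2}\ge1$.

Put $\beta=\delta^{3/2}$. Then

$$\mathbb P(|\gamma_\tau M_\tau|<3\beta)\le\mathbb P(\sqrt n|M_\tau|<3\sqrt\delta)\le3\sqrt\delta+o(1).$$

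Markov's inequality and (10) give $\mathbb P(\|e_\tau-\ell_\tau\|_\infty>\beta)\le C\sqrt\delta$. Also $\mathbb P(\|\ell_\tau^\perp\|_\infty>\beta)\to0$. Therefore, with probability at least $1-C\sqrt\delta-o(1)$, all coordinates of $e_\tau$ have the same sign and modulus at least $\beta$. By symmetry, assume that the sign is positive.

*Step 4: reaching the boundary.* Fix $\varepsilon'\in(0,1/2)$, and take $\delta$ small enough that $\beta<1/2$. Since $\psi$ is continuous and $\psi(s)>s$ on $(0,1)$, there is $0<\eta<\min(\beta,\varepsilon')$ such that

$$\psi(s-\eta)\ge s+\eta\qquad\text{for all }s\in[\beta,1-\varepsilon'].$$

For $t\ge\tau$, put $D_t=t^{-1}\sum_{\tau<s\le t}\xi_s$. Each coordinate of $(nt/K)D_t$ is a sum of at most $nt/K$ martingale differences bounded by $2$. Azuma's inequality gives

$$\mathbb P\Big(\sup_{t\ge\tau}\|D_t\|_\infty>\eta\Big)\le2K\sum_{t\ge1}e^{-\eta^2nt/(8K)}\longrightarrow0.$$

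Work outside this event. The process $w_t=e_t-D_t$ satisfies $w_\tau=e_\tau$ and $(t+1)w_{t+1}=tw_t+\psi(We_t)$. Let $m_t$ be its smallest coordinate, so that $m_\tau\ge\beta$. Because $W$ is stochastic and $\psi$ is increasing, whenever $m_t\ge\beta$ we have

$$m_{t+1}\ge\frac{tm_t+\psi(m_t-\eta)}{t+1}.$$

While $m_t$ lies in $[\beta,1-\varepsilon']$, it therefore increases by at least $\eta/(t+1)$. Once $m_t\ge1-\varepsilon'$, it stays at or above that level. Hence $m_t\ge1-\varepsilon'$ for all $t\ge e^{1/\eta}(\tau+1)$. If $t_n/T_n\to\infty$, this includes all $t\ge t_n$ once $n$ is large.

For these $t$, every coordinate of $e_t$ is at least $1-2\varepsilon'$, so $\theta_t^k\ge S^{-1}(1-2\varepsilon')$. This bound tends to infinity as $\varepsilon'\to0$. Choose $\varepsilon'$ so that it forces $q_t^k(1\mid x)\ge1-\varepsilon$ for all $k$ and $x$. The probability of failure is at most $C\sqrt\delta+o(1)$. Letting $n\to\infty$ and then $\delta\to0$ proves part 2. ∎
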